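# LEAST-CHANGE SECANT UPDATES WITH SLOWLY CONVERGING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourji and Walker proved local convergence of iterations for $F(x,\lambda)=0$ that use nonsquare least-change secant updates, assuming that the prescribed parameters $\lambda_k$ converge linearly. This assumption is weakened here for fixed-norm updates whose structure is shared by the Jacobian, at a zero where $F_x$ is nonsingular. If $F'$ is $p$-Hölder at the zero, it suffices that $\sum|\lambda_k-\lambda_*|^{2p}<\infty$. If $F'$ is $p$-Hölder in a neighborhood, it suffices that $\sum|u_{k+1}-u_k|^p+\sum|\lambda_k-u_k|^{2p}<\infty$ for some sequence $\{u_k\}$. For the two Broyden updates and the Powell symmetric Broyden and Greenstadt updates, with four or more equations, counterexamples show that each condition is also necessary for local convergence on its class of maps. Necessity holds for every individual predictor-corrector sequence with distinct nodes and a bounded, positive number of corrector steps per node.

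**Key words.** least-change secant updates, parameter-dependent systems, predictor-corrector methods, counterexamples

**AMS(MOS) subject classification.** 65H10

## 1. Introduction.

A quasi-Newton method for a parameter-dependent system $F(x,\lambda)=0$, $F:\mathbf R^n\times\mathbf R^m\to\mathbf R^n$, can follow prescribed parameters $\lambda_k\to\lambda_*$ by taking the steps

$$x_{k+1}=x_k-B_k^{-1}\{F(x_k,\lambda_k)+C_k(\lambda_{k+1}-\lambda_k)\},\tag{1.1}$$

where $[B_k,C_k]$ approximates $F'=[F_x,F_\lambda]$. Bourji and Walker [2] introduced least-change secant and inverse secant updates of this nonsquare matrix. They proved that (1.1) converges locally with these updates if the norm defining the update is fixed, $F'$ is Hölder continuous at the solution, and $\{\lambda_k\}$ converges at least r-linearly.

The last requirement is due entirely to the updating. With exact Jacobians, or with one good approximation that is never changed, (1.1) converges locally along every convergent parameter sequence. It is therefore natural to ask which sequences the updates can tolerate.

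We give a sufficient condition for each of two smoothness classes. We then consider predictor-corrector sequences, in which distinct parameter values, the nodes, are each held for at least one further step. If the nodes violate the relevant condition and $n\ge4$, we construct a map in the class on which the iteration breaks down. This happens from arbitrarily late starting indices, although the starting point is an exact solution and the starting matrix is the exact Jacobian. The construction applies to the first and second Broyden, Powell symmetric Broyden (PSB), and Greenstadt updates. When the numbers of corrector steps are bounded, the two results match exactly.

In particular, every convergent monotone scalar sequence is admissible when $F'$ is Lipschitz continuous, and this is false for every Hölder exponent less than one. For $C^\infty$ maps, the nodes $(-1)^jj^{-\alpha}$ are admissible exactly when $\alpha>1/2$.

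The iterations and conditions are formulated in §2. Sufficiency is proved in §3 and necessity in §4, and §5 treats specific sequences. The technical parts of the construction are in the Appendix.

The closest earlier results are Theorems 4.1 and 4.3 of [2], which build on Dennis and Walker [3]. Walker and Watson [13], Martínez [8], Vater and Borzì [12], and Liu and Luo [7] study quasi-Newton methods for underdetermined systems. In those methods the algorithm chooses all the variables, so the present question does not arise. Several of our tools have precedents. Square summability in the analysis of Broyden's update appears in Li and Fukushima [6]. Comparison with a moving target, at a cost proportional to its path length, is familiar from Herbster and Warmuth [4]. Projection onto slowly turning lines, which loses little length, is a classical device used for example in [5]. (Projections onto finitely many fixed affine subspaces, by contrast, have bounded orbits [9].) Fitting a function to iterates chosen beforehand follows the practice of Powell [10].

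As in [2], bars mark vectors in $\mathbf R^{n+m}$ and matrices in $\mathbf R^{n\times(n+m)}$, so that $\bar x=(x,\lambda)$ and $\bar B=[B,C]$. Components carry superscripts in parentheses. The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $\|\cdot\|$ is an inner-product norm on matrices. The letter $c$ denotes positive constants, and $0<p\le1$ throughout.

## 2. The iterations and the parameter conditions.

We start (1.1) at an index $k_0$ and write

$$s_k=x_{k+1}-x_k,\qquad t_k=\lambda_{k+1}-\lambda_k,\qquad y_k=F(\bar x_{k+1})-F(\bar x_k).$$

The matrix that is updated is $\bar M_k=T(\bar B_k)$. For a *direct* update, $T$ is the identity. For an *inverse* update, $T([B,C])=[B^{-1},-B^{-1}C]$. In both cases $T$ is its own inverse. We write $M_k$ for the first $n$ columns of $\bar M_k$.

An affine subspace $\mathbf A$ and a norm $\|\cdot\|$ are fixed. The matrix $\bar M_{k+1}$ is the element of $\mathbf A$ nearest to $\bar M_k$ that satisfies the secant equation

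$$\bar M\binom{s_k}{t_k}=y_k\quad\text{(direct)},\qquad \bar M\binom{y_k}{t_k}=s_k\quad\text{(inverse)}.\tag{2.1}$$

With the Frobenius norm and no restriction on the matrices, these are the first and second Broyden updates. If $\mathbf A$ requires the first $n$ columns to form a symmetric matrix, they are the PSB and Greenstadt updates. We call these the *four standard updates*. Their formulas are in [2, §3].

We consider two classes of maps. The first has the smoothness assumed in [2].

POINTWISE HYPOTHESIS. *The map $F$ is differentiable on an open convex set $\Omega$ containing a zero $\bar x_*=(x_*,\lambda_*)$ at which $F_x$ is nonsingular, and $|F'(\bar x)-F'(\bar x_*)|\le c|\bar x-\bar x_*|^p$ on $\Omega$.*

UNIFORM HYPOTHESIS. *The pointwise hypothesis holds, and $|F'(\bar x)-F'(\bar x')|\le c|\bar x-\bar x'|^p$ for all $\bar x,\bar x'\in\Omega$.*

Let $F'[\bar x,\bar x']=\int_0^1F'(\bar x+\tau(\bar x'-\bar x))\,d\tau$.

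STRUCTURE HYPOTHESIS. *For all $\bar x,\bar x'$ near $\bar x_*$, we have $T(F'[\bar x,\bar x'])\in\mathbf A$.*

This is automatic for the two Broyden updates. It holds for the PSB and Greenstadt updates if $F_x$ is symmetric, and for the sparse Broyden update if $F'$ has the imposed sparsity pattern.

DEFINITION 2.1. The iteration is *locally convergent along* $\{\lambda_k\}$ if there are $\epsilon>0$ and $k_*$ with the following property. Whenever $k_0\ge k_*$, $|x_{k_0}-x_*|<\epsilon$, and $|\bar B_{k_0}-F'(\bar x_*)|<\epsilon$, all iterates are defined and lie in $\Omega$, all $M_k$ are nonsingular, and $x_k\to x_*$.

Our conditions on a sequence $\lambda_k\to\lambda_*$ are

$$\sum_k|\lambda_k-\lambda_*|^{2p}<\infty,\tag{$S_p$}$$

$$\sum_k|u_{k+1}-u_k|^p+\sum_k|\lambda_k-u_k|^{2p}<\infty\quad\text{for some sequence }\{u_k\}.\tag{$V_p$}$$

The first implies the second, with $u_k=\lambda_*$. Condition $(V_1)$ says that the sequence is the sum of a sequence of bounded variation and a square summable one. By the triangle inequality,

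$$(V_p)\quad\text{implies}\quad\sum_k|\lambda_{k+1}-\lambda_k|^{2p}<\infty.\tag{2.2}$$

## 3. A local convergence analysis.

In this section $n$, $m$, $\mathbf A$, and $\|\cdot\|$ are arbitrary, and the update may be direct or inverse.

THEOREM 3.1. *Let $\lambda_k\to\lambda_*$, let the structure hypothesis hold, and suppose that either*

(a) *the pointwise hypothesis and $(S_p)$ hold, or*

(b) *the uniform hypothesis and $(V_p)$ hold.*

*Then the iteration is locally convergent along $\{\lambda_k\}$. Moreover, $\sup_k|\bar B_k-F'(\bar x_*)|$ can be made arbitrarily small by the choice of $\epsilon$ and $k_*$.*

*Proof.* We compare the iterates with zeros $\bar z_k=(z_k,u_k)$ of $F$. In case (a), take $\bar z_k=\bar x_*$. In case (b), take $u_k$ from $(V_p)$. Then $u_k\to\lambda_*$, and for large $k$ the implicit function theorem supplies $z_k\to x_*$ with $F(\bar z_k)=0$. Put

$$\bar H_k=T(F'(\bar z_k)),\qquad d_k=|u_{k+1}-u_k|,\qquad b_k=|\lambda_k-u_k|+|\lambda_{k+1}-u_{k+1}|+d_k.$$

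In both cases $\sum d_k^p$ and $\sum b_k^{2p}$ are finite, and $|t_k|\le b_k$. Since $T$ is Lipschitz continuous near $F'(\bar x_*)$, for large $k$ we also have

$$|z_{k+1}-z_k|\le cd_k,\qquad \|\bar H_{k+1}-\bar H_k\|\le cd_k^p.$$

Let $r_k=|x_k-z_k|$ and $\delta_k=\|\bar M_k-\bar H_k\|$. We claim that there is a $\rho>0$ such that, if $k$ is large and $r_k,\delta_k\le\rho$, then step $k$ is defined and

$$r_{k+1}\le\tfrac12r_k+cb_k,\tag{3.1}$$

$$\delta_{k+1}\le\{\delta_k^2+c(r_k+b_k)^{2p}\}^{1/2}+cd_k^p.\tag{3.2}$$

For small $\rho$ and large $k$, both $\bar B_k$ and $[D_x,D_\lambda]=F'[\bar z_k,\bar x_k]$ are so near $F'(\bar x_*)$ that $B_k^{-1}$ is uniformly bounded and $|I-B_k^{-1}D_x|\le1/2$. Then (3.1) follows from

$$x_{k+1}-z_k=(I-B_k^{-1}D_x)(x_k-z_k)-B_k^{-1}\{D_\lambda(\lambda_k-u_k)+C_kt_k\}.$$

This identity also shows that $\bar x_k$ and $\bar x_{k+1}$ lie within $c(r_k+b_k)$ of $\bar z_k$. Hence $\bar G=T(F'[\bar x_k,\bar x_{k+1}])$ satisfies $\|\bar G-\bar H_k\|\le c(r_k+b_k)^p$.

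The matrix $\bar G$ belongs to the affine set of solutions of (2.1) in $\mathbf A$. If $P$ is the orthogonal projection onto the subspace parallel to that set, then

$$\bar M_{k+1}-\bar H_k=P(\bar M_k-\bar H_k)+(I-P)(\bar G-\bar H_k).$$

The two terms are orthogonal, and (3.2) follows.

Now suppose that $r_k,\delta_k\le\rho$ for $k_0\le k<N$. Set

$$X=\Big(\sum_{k=k_0}^Nr_k^{2p}\Big)^{1/2},\qquad \beta=\Big(\sum_{k\ge k_0}b_k^{2p}\Big)^{1/2}.$$

By (3.1), $r_{k+1}^p\le2^{-p}r_k^p+cb_k^p$. Minkowski's inequality, applied to this and to (3.2), gives

$$(1-2^{-p})X\le r_{k_0}^p+c\beta,\qquad \delta_N\le\delta_{k_0}+c(X+\beta)+c\sum_{k\ge k_0}d_k^p.$$

The resulting bounds on $X$ and $\delta_N$ do not depend on $N$, and they tend to zero as $\epsilon\to0$ and $k_*\to\infty$. For suitable $\epsilon$ and $k_*$, induction therefore gives $r_N,\delta_N\le\rho$ for all $N$, together with the assertion about $\bar B_k$. Finally, $\sum r_k^{2p}<\infty$, so $x_k\to x_*$. □

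*Remark.* Inequality (3.1) with $\bar z_k=\bar x_*$ requires only that $\bar x_k$ be near $\bar x_*$ and $\bar B_k$ near $F'(\bar x_*)$. This proves the statement in §1 about exact and unchanged Jacobians.

## 4. Counterexamples.

DEFINITION 4.1. Let $\mu_1,\mu_2,\dots$ be distinct points of $\mathbf R^m\setminus\{\lambda_*\}$ that converge to $\lambda_*$. A *predictor-corrector sequence with nodes* $\mu_j$ lists these points in order, with $\mu_j$ occurring $1+n_j$ times, where $1\le n_j<\infty$.

Thus (1.1) reaches $\mu_j$ by a predictor step and then takes $n_j$ corrector steps with $t_k=0$. This is the pattern of [2, Algorithm 5.1], with the numbers of corrector steps prescribed.

THEOREM 4.2. *Let $n\ge4$. Fix one of the four standard updates and a predictor-corrector sequence. Suppose that its nodes* (a) *violate $(S_p)$, or* (b) *violate $(V_p)$. Then there is an $F\in C^1(\mathbf R^{n+m},\mathbf R^n)$ with the following properties.*

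(i) *The structure hypothesis holds. On every ball about $\bar x_*$, the pointwise hypothesis holds in case* (a) *and the uniform hypothesis holds in case* (b). *In case* (b) *with $p=1$, $F$ is $C^\infty$.*

(ii) *There are infinitely many $k_0$ for which $F(x_*,\lambda_{k_0})=0$ and the iteration started with $x_{k_0}=x_*$ and $\bar B_{k_0}=F'(x_*,\lambda_{k_0})$ produces a singular $M_k$ after finitely many steps.*

*In particular, the iteration is not locally convergent along the sequence.*

The idea is as follows. An arbitrarily small change in $F$ at a node determines the direction of the first corrector step there. The update depends on this direction and not on the length of the step. Suitable directions convert the small variations of $F_x$ from node to node into a large error in $M_k$. A saddle point structure makes the second corrector step exact, so further corrector steps cannot remove the error.

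*Proof.* We take $\bar x_*=0$. It suffices to treat $n=4$, since appended equations $x^{(l)}=0$, $l>4$, take no part in the runs constructed below. Let $e_1,\dots,e_4$ be the standard basis and, in $2\times2$ blocks, let

$$J=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

Let $\rho_j>0$ be one third of the distance from $\mu_j$ to the set consisting of $0$ and the other nodes. The closed balls of radii $\rho_j$ about the $\mu_j$ are disjoint. Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

Proposition A.1 provides a real sequence $a_j\to0$ that violates $(V_1)$, together with a scalar function $\psi$. Put $G_j=J+a_je_1e_1^T$ and

$$\begin{aligned}
A_j&=G_j,&F_0(x,\lambda)&=Jx+\psi(x^{(1)},\lambda)e_1&&\text{(direct)},\\
A_j&=G_j^{-1}=J-a_je_3e_3^T,\quad&F_0(x,\lambda)&=Jx-\psi(x^{(3)},\lambda)e_3&&\text{(inverse)}.
\end{aligned}\tag{4.1}$$

By that proposition, $F_0$ has the smoothness required in (i), $F_0(0)=0$, and $F_0'(0)=[J,0]$. Its derivative with respect to $x$ is symmetric. Furthermore, $F_0'(0,\mu_j)=[A_j,0]$, and $F_0(x,\mu_j)=A_jx$ for $|x|\le\rho_j/2$.

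Use Proposition A.2 to choose disjoint index intervals $[i_r,N_r+1]$, $r=1,2,\dots$. Apply Proposition A.3 on the $r$th interval with a tolerance $\theta_r$, obtaining matrices $Z_j$ and vectors $g_j$. Define

$$F(x,\lambda)=F_0(x,\lambda)+\sum_{r\ge1}\ \sum_{j=i_r+1}^{N_r+1}\chi\Big(\frac{|\lambda-\mu_j|}{\rho_j}\Big)(Z_jx+g_j).\tag{4.2}$$

Here $\theta_r$ is taken smaller than every $\rho_j/2$ in the $r$th interval. It is also taken so small that the $r$th inner sum and its derivatives of order at most $r$ are bounded by $2^{-r}$ for $|x|\le r$.

The double sum is then $C^\infty$. It vanishes with all its derivatives at $\lambda=0$, and it vanishes for $\lambda$ near each $\mu_{i_r}$. The $Z_j$ are symmetric when the update requires symmetry. This proves (i). Proposition A.3 gives (ii), with $k_0$ the last index at which $\mu_{i_r}$ occurs. The starting matrices $[A_{i_r},0]$ tend to $F'(0)$, so local convergence fails. □

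COROLLARY 4.3. *Let $n\ge4$. Fix one of the four standard updates and a predictor-corrector sequence with $\sup_jn_j<\infty$. Among maps satisfying the structure hypothesis, the iteration is locally convergent along this sequence*

(a) *for every $F$ satisfying the pointwise hypothesis if and only if the nodes satisfy $(S_p)$;*

(b) *for every $F$ satisfying the uniform hypothesis if and only if the nodes satisfy $(V_p)$;*

(c) *for every $C^\infty$ map with $F(\bar x_*)=0$ and $F_x(\bar x_*)$ nonsingular if and only if the nodes satisfy $(V_1)$.*

*Proof.* Since the $n_j$ are bounded, each condition passes from $\{\mu_j\}$ to $\{\lambda_k\}$. For $(V_p)$, repeat $u_j$ as often as $\mu_j$. Now apply Theorems 3.1 and 4.2. □

*Remarks.* The failure is not confined to the occurrence of an exactly singular matrix. Proposition A.4 shows that, with at least two corrector steps per node, the first Broyden iterates can be thrown arbitrarily far while the matrices are still nonsingular. It also shows that the second Broyden iteration can fail to converge to $x_*$ when continued past the singularity.

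We do not claim necessity for $n\le3$ or for sequences without corrector steps. The DFP and BFGS updates, whose norms vary from step to step, lie outside this analysis, as they lie outside the convergence theorems of [2].

## 5. Some specific parameter sequences.

Here $m=1$ and $\lambda_*=0$. A convergent monotone sequence satisfies $(V_1)$ with $u_k=\lambda_k$, so it needs no rate of convergence when $F'$ is Lipschitz continuous. In other cases Corollary 4.3 leads to critical exponents.

PROPOSITION 5.1. *Let $\alpha>0$.*

(i) *The sequence $\mu_j=j^{-\alpha}$ satisfies $(S_p)$ if and only if $\alpha>1/(2p)$. It satisfies $(V_p)$ if and only if $\alpha>(1-p)/(2p)$.*

(ii) *The sequence $\mu_j=(-1)^jj^{-\alpha}$ satisfies $(V_p)$ if and only if $\alpha>1/(2p)$.*

(iii) *Let $\alpha>1/2$ and $\mu_j=\sum_{l>j}l^{-\alpha}\zeta_l$, where the $\zeta_l$ are independent standard normal variables. Then $(V_1)$ holds almost surely if $\alpha>3/4$ and fails almost surely if $\alpha\le3/4$.*

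*Proof.* The statement about $(S_p)$ is immediate, and (ii) follows from it and (2.2).

For the rest, given $\vartheta\in(0,1]$, divide each index range $[2^r,2^{r+1})$ into blocks of length $L=2^{\lfloor r\vartheta\rfloor}$. The sum of $1/L$ over all blocks is finite exactly when $\vartheta>1/2$.

For a block with $L\ge2$, let $Y$ be the average of $|\mu_j-\mu_{j+L/2}|^p$ over $j$ in its first half. Given any $\{u_j\}$, let $V$ and $Q$ be the parts of the two sums in $(V_p)$ that involve only indices in the block. Subadditivity of the $p$th power and the Cauchy–Schwarz inequality give

$$Y\le V+2(Q/L)^{1/2}.\tag{5.1}$$

Thus $Y\ge c/L$ forces $V+Q\ge c'/L$, where $c'>0$ depends only on $c$.

In (i), take $\vartheta=p(1+\alpha)/(1+p)$. If $\vartheta>1$, then $(S_p)$ holds. Otherwise, the increments of $\mu_j$ in a block are of exact order $L^{-1-1/p}$. Let $u_j$ be the first value of $\mu$ in the block containing $j$. Each block then contributes $O(1/L)$ to $(V_p)$. On the other hand, $Y\ge c/L$, so (5.1) gives a matching lower bound for every $\{u_j\}$. Hence $(V_p)$ holds exactly when $\vartheta>1/2$, which is the stated condition.

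In (iii), the sequence almost surely has bounded variation if $\alpha>3/2$. Otherwise take $\vartheta=2\alpha/3$, so that the increments in a block have variances of exact order $L^{-3}$. The same choice of $u_j$ has expected contribution $O(1/L)$ per block. This proves the assertion for $\alpha>3/4$.

Conversely, $Y$ is at least the modulus of the average of $\mu_j-\mu_{j+L/2}$. That average is normal with standard deviation of exact order $1/L$. The events $\{Y\ge1/L\}$ therefore have probabilities bounded away from zero. They are independent, since each depends only on the $\zeta_l$ in its own block. If $\vartheta\le1/2$, the sum of $1/L$ over the blocks where they occur diverges almost surely, and (5.1) excludes $(V_1)$. □

The points in (iii) are almost surely distinct and nonzero and tend to zero, so Corollary 4.3 applies to all three examples.

## Appendix.

We prove the results used in §4 and keep the notation of the proof of Theorem 4.2. Two classical theorems are needed when $p<1$.

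*Assouad's theorem* [1]. There are an integer $D$ and a map $\Phi:\mathbf R^m\to\mathbf R^D$ such that, for all $\lambda,\lambda'$,

$$c^{-1}|\lambda-\lambda'|^p\le|\Phi(\lambda)-\Phi(\lambda')|\le c|\lambda-\lambda'|^p.\tag{A.1}$$

*Whitney's extension theorem* [11, Chap. VI, §2]. Let a scalar function $\psi_0$ and a vector function $\psi_1$ on a compact subset of a Euclidean space satisfy

$$|\psi_1(z')-\psi_1(z)|\le c|z'-z|^p,\qquad|\psi_0(z')-\psi_0(z)-\psi_1(z)^T(z'-z)|\le c|z'-z|^{1+p}.$$

Then there is a $C^1$ function $\psi$ on the whole space, with $p$-Hölder gradient, such that $\psi=\psi_0$ and $\nabla\psi=\psi_1$ on the subset.

PROPOSITION A.1. *In either case of Theorem 4.2, there are a real sequence $a_j\to0$ violating $(V_1)$ and a function $\psi\in C^1(\mathbf R\times\mathbf R^m)$ such that*

$$\psi(0)=0,\quad\nabla\psi(0)=0,\quad\psi_\lambda(0,\mu_j)=0,\quad\psi(\xi,\mu_j)=a_j\xi\ \text{ for }|\xi|\le\rho_j/2.$$

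*In case* (a), *$|\nabla\psi(z)|\le c|z|^p$. In case* (b), *$\nabla\psi$ is $p$-Hölder, and $\psi$ is a polynomial if $p=1$.*

*Proof.* In case (a), let $a_j=(-1)^j|\mu_j|^p$. Since $|a_{j+1}-a_j|\ge|\mu_j|^p$, (2.2) shows that $\{a_j\}$ violates $(V_1)$. Set

$$\psi(\xi,\lambda)=\sum_ja_j\,\xi\,\chi\big(|(\xi,\lambda-\mu_j)|/\rho_j\big).$$

The supports of the terms are disjoint and accumulate only at the origin. On the $j$th support, $|z|\ge\frac23|\mu_j|$, $|\psi|\le|a_j|\rho_j$, and $|\nabla\psi|\le c|a_j|$. The assertions follow.

In case (b), take $\Phi$ satisfying (A.1) with $\Phi(0)=0$. If $p=1$, take the identity. We claim that some component of $\{\Phi(\mu_j)\}$ violates $(V_1)$.

Suppose not. Then there are vectors $w_j$ with $\sum|w_j-w_{j-1}|<\infty$ and $\sum\sigma_j^2<\infty$, where $\sigma_j=|\Phi(\mu_j)-w_j|$. Put $u_1=\mu_1$. For $j>1$, let $\Delta_j=|\Phi(u_{j-1})-w_j|$ and

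$$u_j=\begin{cases}u_{j-1}&\text{if }\Delta_j\le3\sigma_j,\\ \mu_j&\text{otherwise.}\end{cases}$$

Write $\pi_j=|\Phi(u_j)-w_j|$. In both alternatives, $|\Phi(u_j)-\Phi(\mu_j)|\le4\sigma_j$ and

$$|\Phi(u_j)-\Phi(u_{j-1})|\le2(\Delta_j-\pi_j)\le2(\pi_{j-1}-\pi_j+|w_j-w_{j-1}|).$$

In the second alternative, the first of these inequalities uses $\Delta_j+\sigma_j\le2(\Delta_j-\sigma_j)$. Summing and using (A.1), we find that the nodes satisfy $(V_p)$, which is a contradiction.

Let $a_j=\Phi^{(l)}(\mu_j)$ be a component that violates $(V_1)$. If $p=1$, take $\psi=\xi\lambda^{(l)}$. If $p<1$, prescribe the value $a_j\xi$ and the gradient $(a_j,0)$ on each segment $[-\rho_j,\rho_j]\times\{\mu_j\}$. Include the origin as a segment with $a=\rho=0$. The union of the segments is compact.

For $z=(\xi,\mu_j)$ and $z'=(\xi',\mu_i)$, the gradients differ by $|a_i-a_j|\le c|z'-z|^p$. The Taylor remainder is $(a_i-a_j)\xi'$. It vanishes if $i=j$, and otherwise $|\xi'|\le\rho_i\le|z'-z|$. Whitney's theorem now supplies $\psi$. □

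We turn to the updates. Let $\mathbf V_1=\operatorname{span}\{e_1,e_2\}$ and $\mathbf V_2=\operatorname{span}\{e_3,e_4\}$. A *saddle matrix* is one of the form

$$W=\begin{bmatrix}X&I\\I&0\end{bmatrix},\qquad\text{so that}\qquad W^{-1}=\begin{bmatrix}0&I\\I&-X\end{bmatrix}.$$

Such a $W$ agrees with $J$ on $\mathbf V_2$, and $W^{-1}$ agrees with $J$ on $\mathbf V_1$. The difference of two saddle matrices has range in $\mathbf V_1$.

Put $\nu=1$ for the two Broyden updates and $\nu=2$ for the two symmetric updates. For a unit vector $q$ and $P=I-qq^T$, define

$$U(M,G,q)=\begin{cases}G+(M-G)P,&\nu=1,\\G+P(M-G)P,&\nu=2.\end{cases}$$

When $t=0$, the four standard updates leave the last $m$ columns unchanged and reduce to the usual square updates [2, §3]. A nonzero corrector step with $y=A_js$ therefore replaces $M$ by $U(M,G_j,q)$. Here $q=s/|s|$ in the direct case and $q=y/|y|$ in the inverse case.

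The next proposition treats the directions $q$ as free. The one after it shows that the iteration can be made to take them.

PROPOSITION A.2. *Let $a_j\to0$ violate $(V_1)$. For every sufficiently large $i$, there are $N>i$ and unit vectors $q_{i+1},\dots,q_N\in\mathbf V_1$ such that*

$$W_i=G_i,\qquad W_j=U(W_{j-1},G_j,q_j)\quad(i<j\le N)$$

*are saddle matrices. Furthermore, there is a continuous arc of unit vectors $q(\tau)$ at whose two ends $\det U(W_N,G_{N+1},q(\tau))$ has strictly opposite signs.*

*Proof.* Take $i$ so large that $|a_j|\le1/15$ for $j\ge i$. On the finitely supported real sequences $(w_j)_{j\ge i}$ with $w_i=0$, consider the norm and the functional

$$\max\Big\{\sup_j|w_j|,\ \Big(\sum_j(w_{j+1}-w_j)^2\Big)^{1/2}\Big\},\qquad\Lambda(w)=\sum_{j>i}w_j(a_j-a_{j-1}).$$

If $\Lambda$ were bounded, the Hahn–Banach theorem in $c_0\times\ell^2$ would give $b\in\ell^1$ and $\sigma\in\ell^2$ with

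$$\Lambda(w)=\sum_{j>i}b_jw_j+\sum_{j\ge i}\sigma_j(w_j-w_{j+1}).$$

Then $a_j-a_{j-1}=b_j+\sigma_j-\sigma_{j-1}$ for $j>i$, and $u_j=a_j-\sigma_j$ would verify $(V_1)$. So $\Lambda$ is unbounded. Choose $w$ of norm one with $\Lambda(w)>21$, and let $w_j=0$ for $j>N'$.

Define $\phi_j\in(0,\pi/2)$ by $\cos^\nu\phi_j=\frac12+\frac14w_j$. Where $\cos^\nu$ takes values in $[1/4,3/4]$, its derivative has modulus at least $1/2$. Hence $|\phi_j-\phi_{j-1}|\le\frac12|w_j-w_{j-1}|$, and the numbers $\kappa_j=\cos^\nu(\phi_j-\phi_{j-1})\le1$ satisfy

$$\sum_{j>i}(1-\kappa_j)\le\sum_{j>i}(\phi_j-\phi_{j-1})^2\le\tfrac14.\tag{A.2}$$

Set

$$v_j=\cos\phi_j\,e_1+\sin\phi_j\,e_2,\qquad q_j=-\sin\phi_j\,e_1+\cos\phi_j\,e_2.$$

Let $z_j=e_1$ if $\nu=1$ and $z_j=v_j$ if $\nu=2$. On $\mathbf V_1$, the projection $I-q_jq_j^T$ acts as $v_jv_j^T$. Induction therefore gives $W_j=G_j+R_jz_jv_j^T$, where

$$R_i=0,\qquad R_j=\kappa_jR_{j-1}-(a_j-a_{j-1})\big(\tfrac12+\tfrac14w_j\big).$$

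In particular, each $W_j$ is a saddle matrix. Summing the recursion yields

$$R_{N'}+\sum_{j=i+1}^{N'}(1-\kappa_j)R_{j-1}=-\tfrac12(a_{N'}-a_i)-\tfrac14\Lambda(w).$$

The right side has modulus greater than $5$. By (A.2), $|R_N|>4$ for some $N\in(i,N']$.

Write $v=v_N$ and $z=z_N$, and let $q(\tau)=\cos\tau\,v+\sin\tau\,Jz$ for $|\tau|\le\pi/4$. This is a unit vector because $v\in\mathbf V_1$ and $Jz\in\mathbf V_2$. With $P=I-q(\tau)q(\tau)^T$, put $\tilde z=z$ if $\nu=1$ and $\tilde z=Pv$ if $\nu=2$. Then

$$U(W_N,G_{N+1},q(\tau))=Y+R_N\tilde z(Pv)^T,\qquad Y=U(G_N,G_{N+1},q(\tau)).$$

We have $|Y-J|\le|a_{N+1}|+|a_N-a_{N+1}|\le1/5$. Since $J=J^{-1}$ is orthogonal with determinant one, $\det Y>0$ and $|Y^{-1}-J|\le1/4$. The determinant in question is

$$(\det Y)\{1+R_N(Pv)^TY^{-1}\tilde z\}.$$

At $\tau=\pm\pi/4$ we have $Pv=(v\mp Jz)/2$, so $(Pv)^TJ\tilde z=\mp1/2$ for either value of $\nu$. Thus $(Pv)^TY^{-1}\tilde z$ is at most $-1/4$ at one end and at least $1/4$ at the other. Since $|R_N|>4$, the determinant changes sign. □

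PROPOSITION A.3. *Let $i$ and $N$ be as in Proposition A.2, and let $\theta>0$. There are matrices $Z_j$, symmetric if $\nu=2$, and vectors $g_j$, all of norm less than $\theta$, with the following property. Suppose that $F(0,\mu_i)=0$ and*

$$F(x,\mu_j)=(A_j+Z_j)x+g_j\qquad(|x|<\theta,\ \ i<j\le N+1).$$

*Start the iteration at the last occurrence of $\mu_i$, with $x=0$ and $\bar B=[A_i,0]$. Then the iteration is defined, with $|x|<\theta$, through the first corrector step at $\mu_{N+1}$, and that step produces a singular $M$.*

*Proof.* We construct $Z_j$ and $g_j$ successively as functions of a number $\eta>0$. All limits are taken as $\eta\to0$, with $i$ and $N$ fixed. We show that $Z_j\to0$ and $g_j\to0$, that all iterates tend to zero, and that after the last step at $\mu_j$,

$$x\to0,\qquad F(x,\mu_j)\to0,\qquad\bar M\to[W_j,0]\qquad(i\le j\le N).\tag{A.3}$$

This holds for $j=i$. Assume it for $j-1$.

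*The predictor step.* The predicted point $\hat x$ does not depend on $Z_j$ or $g_j$, and $\hat x\to0$ by (1.1). We shall choose a vector $f$ independent of $\eta$, then choose $Z_j$, and finally set

$$g_j=\eta f-(A_j+Z_j)\hat x.$$

This gives $F(\hat x,\mu_j)=\eta f$, whatever $Z_j$ may be.

The right side of (2.1) minus the left side, evaluated at the current matrix, is then $d=\eta f$ in the direct case and $d=-\eta Mf$ in the inverse case. Adding $[0,dt^T/|t|^2]$ to $\bar M$ gives an element of $\mathbf A$ satisfying (2.1). The least change therefore has Frobenius norm at most $|d|/|t|$. Since $t=\mu_j-\mu_{j-1}\ne0$ is fixed, $\bar M$ still tends to $[W_{j-1},0]$ after this step.

*The first corrector step.* Let $h=(W_{j-1}-G_j)q_j\in\mathbf V_1$. If $h=0$, then $W_j=W_{j-1}$, and we take $f=0$ and $Z_j=0$. All corrector steps at $\mu_j$ are then zero and leave $\bar M$ unchanged, so (A.3) holds.

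If $h\ne0$, take

$$f=-W_{j-1}q_j\quad\text{(direct)},\qquad f=-W_{j-1}^{-1}G_jq_j\quad\text{(inverse)}.\tag{A.4}$$

The first corrector step is $s=-\eta B^{-1}f$. We shall have $Z_js=0$, and hence $y=A_js$. Then $s/\eta\to q_j$ in the direct case and $y/\eta\to q_j$ in the inverse case. The updated matrix $M_+$ therefore tends to $W_j$. Let $B_+$ be $M_+$ or $M_+^{-1}$, respectively.

*The remaining corrector steps.* A second corrector step would be $s'=-B_+^{-1}(\eta f+y)$. In the direct case, $f+y/\eta\to-h$. In the inverse case, $f+y/\eta\to W_{j-1}^{-1}h=Jh$. By the properties of saddle matrices,

$$\eta^{-1}(s,s')\to(q_j,\,Jh)\quad\text{(direct)},\qquad\eta^{-1}(s,s')\to(G_jq_j,\,-G_jJh)\quad\text{(inverse)}.$$

The vectors $q_j\in\mathbf V_1$ and $Jh\in\mathbf V_2$ are independent, and $W_j$ agrees with $G_j$ on both. In either case, then, the two limit vectors are independent, and $\lim B_+$ agrees with $A_j$ on their span.

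Let $E=B_+-A_j$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{s,s'\}$. We have just shown that $E\Pi\to0$. Define

$$Z_j=E\Pi\quad(\nu=1),\qquad Z_j=E\Pi+\Pi E-\Pi E\Pi\quad(\nu=2).$$

When $\nu=2$, both $E$ and $Z_j$ are symmetric. In both cases $Z_j\to0$ and $Z_j\Pi=E\Pi$. The secant equation $B_+s=y$ gives $Z_js=Es=0$, as required above. We also have

$$(A_j+Z_j)s'=B_+s'.$$

A second corrector step, if one is taken, thus lands on an exact zero of $F(\cdot,\mu_j)$. Its secant equation is already satisfied, so the matrix does not change. Any later corrector steps are zero. This proves (A.3) for every $n_j\ge1$. All the matrices $M$ encountered have nonsingular limits, so the steps are defined for small $\eta$.

*The last node.* For $j=N+1$, take $Z_j=0$, use (A.4) with $q(\tau)$ in place of $q_j$, and define $g_j$ as before. The estimates for the predictor step and the first corrector step hold uniformly in $\tau$. Hence $M_+(\tau)\to U(W_N,G_{N+1},q(\tau))$ uniformly.

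For small fixed $\eta$, $M_+(\tau)$ is continuous in $\tau$, since $t\ne0$ in the predictor update and $s,y\ne0$ in the corrector update. Its determinant has opposite signs at the ends of the arc, so it vanishes for some $\tau$. Taking $\eta$ sufficiently small and choosing such a $\tau$ completes the proof. □

PROPOSITION A.4. *Conclusion* (ii) *of Theorem 4.2 can be replaced by either of the following, for the update indicated.*

(a) *For the first Broyden update, if all $n_j\ge2$: there are starting indices tending to infinity such that the $r$th run, started at the exact solution $x_*$ with the exact Jacobian, reaches a point with $|x-x_*|>r$ while using only nonsingular matrices.*

(b) *For the second Broyden update, continued through singular matrices by $s_k=-K_kF(\bar x_k)+L_kt_k$, where $\bar M_k=[K_k,L_k]$: there are starting indices tending to infinity and starting data tending to $(x_*,F'(\bar x_*))$ for which $x_k\not\to x_*$.*

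*Proof.* For (a), fix a small $\eta$ at the last node and let $\tau$ increase toward the first zero of $\det B_+(\tau)$. The first corrector update has the form $B_+=B(I+ws^T)$, so $s^TB_+^{-1}B=(\det B/\det B_+)s^T$. The second corrector step is $s'=-s+B_+^{-1}Bs$. Therefore

$$s^T(s+s')=|s|^2\det B/\det B_+,$$

and $|s'|\to\infty$. For the $r$th run, choose $\tau$ sufficiently near this zero.

For (b), let $K_l$ be the singular matrix produced in a run, and let $\omega\ne0$ satisfy $\omega^TK_l=0$. Each update adds to $\bar M_k$ a matrix whose columns are multiples of

$$s_k-K_ky_k-L_kt_k=-K_kF(\bar x_{k+1}).$$

By induction, $\omega^T\bar M_k=\omega^T\bar M_l$ for all $k\ge l$. It follows that $\omega^T(x_k-L_l\lambda_k)$ is constant for $k\ge l$. If this constant is nonzero, then $x_k\not\to0$.

If it is zero, translate the run by a small nonzero multiple $\zeta$ of $\omega$. To do so, start at $x=\zeta$ with the same matrix, and replace $g_j$ by $g_j-(A_j+Z_j)\zeta$ for $i\le j\le N+1$. Here a term with $j=i$ is added to (4.2), starting from $Z_i=0$ and $g_i=0$. The steps and matrices through index $l$ are unchanged, and the constant becomes $\omega^T\zeta\ne0$. Since $\zeta$ can be arbitrarily small, the sum in (4.2) keeps its smoothness and still vanishes with all its derivatives at $\lambda=0$. □
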